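# A Cascade Threshold for Recovery in Hypergraphs with Interactions of Every Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In standard blockmodels for graphs, and for hypergraphs with bounded hyperedges, communities can be recovered as soon as each node could be classified given the labels of the others. We show that this principle fails when interactions are large, and we find what replaces it. We work in the interaction hypergraph blockmodel of Chan and Lubberts, with communities that have distinct pairwise profiles and with any mixture of interaction sizes from $2$ to order $n$. We determine, including the leading constant, the number of interactions needed to reach any vanishing error rate, down to exact recovery. The answer involves one Chernoff information for each size scale, and the Chernoff–Hellinger condition is only the last of the resulting conditions. A polynomial-time algorithm attains the threshold, without knowing the type distribution when types recur. Below the threshold every estimator fails with high probability.

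## 1 Introduction

Group interactions in real systems vary enormously in size. An email corpus contains both private exchanges and announcements to whole divisions, and a coauthorship record contains papers with two authors and papers with thousands. Chan and Lubberts (2025), following the edge-exchangeable viewpoint of Crane and Dempsey (2018), proposed a blockmodel suited to such data. Each of $m$ interactions has a *type*, which prescribes how many members it takes from each community, and the members are then drawn without replacement. They proved that a spectral embedding clusters the interactions perfectly when $m$ is large enough. In their examples with $n$ nodes and sizes of order $k$, this means $m\gg n^2k^3\log^2m$. They observed that larger interactions bring more signal and more noise, and left the true effect of size open.

For bounded sizes, a well-tested rule gives the threshold: test the label of one node with all other labels revealed, and ask that this test err with probability below $1/n$. Three features of large interactions interfere with this rule.

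- The exact type of an interaction can be far more informative than its approximate proportions, because changing one label changes the type by one unit.
- The exact type of an interaction of size $k$ can be computed from estimated labels only when their error rate is below about $1/k$.
- When sizes are mixed, small interactions may lower the error rate enough to make larger ones readable, and these may do the same for still larger ones.

We prove that this cascade is the information-theoretic limit. Let $J(K)$ be the Chernoff information that one interaction carries about one node, when exact types are used for sizes up to $K$ and only proportions are used above $K$. The sharp threshold for exact recovery is

$$
m^*=\sup_{\log n\,\le\, K\,\le\, n/\log n}\ \frac{\log K}{J(K)} .
$$

Stopping the supremum near $K=1/\delta$ gives the sharp threshold for error rate $\delta$. The order of $m^*$ is $n\log n/\bar k$, where $\bar k$ is the mean size. In one of the examples of Chan and Lubberts, the single-node rule gives the wrong constant once $k>n^{0.058}$, and the optimal number of errors then drops abruptly from a power of $n$ to zero.

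Exact recovery in graphs was settled by Abbe et al. (2016), Mossel et al. (2016) and Abbe and Sandon (2015), who introduced the Chernoff–Hellinger divergence. Zhang and Zhou (2016) found the minimax error exponent. These results were extended to uniform hypergraphs by Kim et al. (2018), Chien et al. (2019) and Zhang and Tan (2023), and to nonuniform ones by Wang (2023) and Dumitriu and Wang (2023). All of these sharp results concern bounded sizes, and all agree with the single-node rule. Ghoshdastidar and Dukkipati (2017) give sufficient conditions for consistency in nonuniform models, and Fernandez et al. (2026) treat weak recovery. If the entries of the incidence matrix are independent, one has a bipartite blockmodel (Zhou and Amini, 2020), in which only proportions carry information.

The closest precedent for growing sizes is Ahn et al. (2019). They show that recovery from noisy parities of $k$ labels takes $\Theta(\max\{n,n\log n/k\})$ measurements, where the first term comes from a counting bound. That result concerns a single size and one kind of measurement, and it leaves the constant open. Thresholds that are maxima of local and counting conditions also occur in support recovery and group testing (Scarlett and Cevher, 2017; Coja-Oghlan et al., 2020), and the cascade resembles density evolution in coding theory (Richardson and Urbanke, 2008). Our initialization follows the use of Grothendieck's inequality by Guédon and Vershynin (2016). Our refinement is analyzed by a contraction that is uniform over labelings, as in Gao and Zhang (2022). To our knowledge, no sharp exact recovery threshold for general blockmodels with unbounded sizes has been published.

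Section 2 defines the model and the information $J(K)$. Section 3 gives the examples, the theorems and the algorithm, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Model and notation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $u_1,\dots,u_d$ for the standard basis of $\mathbb R^d$. For $\tau\in\mathbb N^d$ we put $|\tau|=\sum_r\tau_r$. For a nonnegative vector $x$ we put $\mathsf n(x)=x/\sum_rx_r$, taking $\mathsf n(0)$ to be uniform. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathcal H(X)$ is the matrix $X$ with its diagonal set to zero.

The number of communities $d\ge2$ and a constant $\tilde c>0$ are fixed. All other model parameters may depend on $n$. "With high probability" means with probability tending to one as $n\to\infty$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Interaction hypergraphs

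Fix class sizes $n_1,\dots,n_d$ with sum $n$, and let $\mathcal Z\subseteq[d]^n$ be the set of labelings with these sizes. For any labeling $y$ and set $e\subseteq[n]$, the type $\tau(y,e)$ has entries $\tau_r(y,e)=\#\{i\in e:y_i=r\}$.

**Definition 1 (Hyper-SBM with type law $\pi$).** Let $z\in\mathcal Z$ have classes $\mathcal C_1,\dots,\mathcal C_d$. Draw types $\tau_1,\dots,\tau_m$ independently from a law $\pi$ on $\mathbb N^d$, and collect them in the type matrix $\mathcal T$. Given $\mathcal T$, draw the interactions $e_1,\dots,e_m$ independently, with $e_p$ uniform among the sets satisfying $\tau(z,e_p)=\tau_p$. We observe the incidence matrix $R_{ip}=\mathbf 1\{i\in e_p\}$.

Given $\mathcal T$, this is the model of Chan and Lubberts (2025). If $m$ is taken to be Poisson, it is the general nonuniform hypergraph blockmodel with independent Poisson multiplicities.

The subscript $p$ always indexes interactions, while $r,s,v$ index classes. We write $k_p=|e_p|$ and $\bar k=\mathbb E_\pi|\tau|$, so the mean node degree is $D=m\bar k/n$. The error $\operatorname{err}(y)$ of a labeling is the number of nodes at which it differs from $z$, minimized over permutations of the $d$ labels.

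An interaction of type $\tau$ contains a given node of class $r$ with probability $\gamma_r$ and odds $\omega_r$, where

$$
\gamma_r=\gamma_r(\tau)=\frac{\tau_r}{n_r},\qquad \omega_r=\omega_r(\tau)=\frac{\gamma_r}{1-\gamma_r}.
$$

**Assumption 1 (Balanced communities).** For all $r$ we have $n_r\ge\tilde cn$. Every type in the support of $\pi$ has $|\tau|\ge2$ and $\gamma_r\le1-\tilde c$ for all $r$.

The probability that an interaction contains a given node of class $r$, and that its other members have type $\sigma$, is

$$
\lambda_r(\sigma)=\pi(\sigma+u_r)\,\frac{\sigma_r+1}{n_r}.
$$

Thus, for every function $f$,

$$
\mathbb E_\pi\big[\gamma_r\,f(\tau-u_r);\,|\tau|\le K\big]=\sum_{|\sigma|\le K-1}\lambda_r(\sigma)f(\sigma). \tag{1}
$$

For $0<t<1$, the Chernoff exponents between two Poisson laws and between two Bernoulli laws are

$$
g_t(x,x')=tx+(1-t)x'-x^tx'^{\,1-t},\qquad 
\bar g_t(x,x')=-\log\big(x^tx'^{\,1-t}+(1-x)^t(1-x')^{1-t}\big).
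$$

**Definition 2 (Information at scale $K$).** Put

$$
J_{rs}(K,t)=\sum_{|\sigma|\le K-1}g_t\big(\lambda_r(\sigma),\lambda_s(\sigma)\big)+\mathbb E_\pi\big[\bar g_t(\gamma_r,\gamma_s);\,|\tau|>K\big],
$$

$$
J(K)=\min_{r\ne s}\ \sup_{0<t<1}J_{rs}(K,t).
$$

**Remark 1.** If no size exceeds $K$, then $mJ(K)$ is the generalized Chernoff–Hellinger divergence. If every size exceeds $K$, then $J(K)$ treats the entries of $R$ as independent with known means. The next lemma shows that, up to negligible terms, exact types are at least as informative as proportions.

**Lemma 1.** *Under Assumption 1, $0\le J_{rs}(K,t)\le C\bar k/n$. If $K\to\infty$ and $K\le K'=o(n)$, then $J(K)\le J(K')+o(\bar k/n)$.*

## 3 Theoretical Properties

Beyond Assumption 1, we place no condition on the distribution of sizes, the number of types, or the ratios of their probabilities. We ask only that the communities can be told apart by weighted co-occurrence counts.

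**Assumption 2 (Distinct profiles).** For a known weight function $a:\mathbb N\to[-1,1]$, the matrix

$$
M_{rv}=\frac{n^2}{\bar k}\,\mathbb E_\pi\left[\frac{a(|\tau|)}{|\tau|}\cdot\frac{\tau_r(\tau_v-\mathbf 1_{r=v})}{n_r(n_v-\mathbf 1_{r=v})}\right]
$$

satisfies $\max_v|M_{rv}-M_{sv}|\ge\tilde c$ whenever $r\neq s$.

The default choice is $a\equiv1$. Taking $a(k)$ proportional to $k$ gives the matrix $\mathcal H(RR^\top)$ used by Chan and Lubberts. For a single fixed size, the assumption is the second-order degree profile condition of Zhang and Tan (2023). It does not require $M$ to have full rank.

**Lemma 2.** *Under Assumptions 1 and 2, $J(K)\ge c\bar k/n$ for all $K\ge C$ and all large $n$.*

Let $\delta=\delta_n\to0$ be a target error rate with $\delta\ge1/n$, and put $L=\log(1/\delta)$. Define

$$
m^*(\delta)=\sup_{L\le K\le e^L/L}\ \frac{\log K}{J(K)}. \tag{2}
$$

By the two lemmas, $m^*(\delta)\asymp nL/\bar k$. Exact recovery corresponds to $\delta=1/n$. If all sizes are at most $n^c$ for a small enough $c$, the lemmas show that the largest $K$ dominates in (2), so $m^*(1/n)$ is asymptotic to the Chernoff–Hellinger threshold. The following examples show what happens for larger sizes. In each, $d=2$ and $n_1=n_2$, and symmetry makes $t=1/2$ optimal.

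**Example 1.** Take the second example of Chan and Lubberts, with equally likely types $(2k,k)$ and $(k,2k)$. Let $k=n^{\theta+o(1)}$ with $0<\theta<1$. With $a\equiv1$ we have $M_{11}\to10/9$ and $M_{21}\to8/9$.

The supports of $\lambda_1$ and $\lambda_2$ are disjoint, so $J(K)=\bar k/n$ for $K\ge3k$. For $K<3k$ we get $J(K)\sim b\bar k/n$, where $b=1-2\sqrt2/3\approx0.0572$. Hence

$$
m^*(1/n)\sim\max\Big\{1,\frac{\theta}{b}\Big\}\,\frac{n\log n}{\bar k}.
$$

Given the labels of its companions, a node is identified by a single interaction, so the single-node rule predicts the constant $1$. At $k=\sqrt n$ the true constant is about $8.74$.

**Example 2.** Mix finitely many such laws, with exponents $\theta_1<\theta_2<\cdots$ and fixed shares $w_1,w_2,\dots$ of the total degree. Then

$$
m^*(1/n)\sim\max\Big\{1,\ \max_j\frac{\theta_j}{b+(1-b)(w_1+\dots+w_{j-1})}\Big\}\,\frac{n\log n}{\bar k}.
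$$

Any one of the sizes can be the bottleneck.

**Example 3.** The effect does not depend on forbidden types. Suppose that a node has on average $\frac{a_1}2\log n$ pairwise interactions within its class and $\frac{a_2}2\log n$ across classes, with $a_1\ne a_2$. Suppose that it also lies on average in $a_3\log n$ interactions of even size $k=n^{\theta+o(1)}$, where $0<\theta<1$. Each $k$-set is drawn with probability proportional to $1+\kappa(-1)^{\tau_1}$, for a fixed $0<\kappa<1$. Assumption 2 holds with all weight on pairs. Put

$$
I_1=\tfrac12(\sqrt{a_1}-\sqrt{a_2})^2,\qquad I_2=a_3\big(1-\sqrt{1-\kappa^2}\big).
$$

Then $mJ(K)/\log n$ tends to $I_1$ for $2\le K<k$, and to $I_1+I_2$ for $K\ge k$. By the theorem below, exact recovery is possible if both $I_1+I_2>1$ and $I_1>\theta$. It is impossible if either inequality is strictly reversed.

**Theorem 1 (Cascade threshold).** *Suppose Assumptions 1 and 2 hold, and fix $\epsilon\in(0,1)$.*

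*(a) If $m\ge(1+\epsilon)m^*(\delta)$, then Algorithm 1, given $\pi$ and the class sizes and run with a small enough constant $\eta$, returns $\hat z$ with $\operatorname{err}(\hat z)<\delta n$ with high probability.*

*(b) If $m\le(1-\epsilon)m^*(\delta)$ and $z$ is uniform on $\mathcal Z$, then every estimator $\hat z$, even one that knows $\pi$ and the class sizes, has $\operatorname{err}(\hat z)\ge\delta^{1-\epsilon/8}n$ with high probability.*

*In particular, $m^*(1/n)$ is the sharp threshold for exact recovery.*

Thus the optimal error exponent is the point at which $x\mapsto mJ(e^x)$ first falls below the diagonal. Later crossings cannot be reached, even with unlimited computation. Consider Example 1 with $\theta>b$ and $D=\rho\log n$. The optimal number of errors is $n^{1-b\rho+o(1)}$ for $\rho<\theta/b$, which exceeds $n^{1-\theta}$, and it is zero for $\rho>\theta/b$.

We now describe the algorithm. Let $\mathcal G$ be the set of $n\times n$ matrices $(\langle v_i,w_j\rangle)$ formed from vectors of norm at most one, and put $\|X\|_{\mathcal G}=\max_{G\in\mathcal G}\langle X,G\rangle$. The interactions will be split into a pilot batch $\mathcal P$ and a main batch $\mathcal M$. For a current labeling $y$, put

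$$
\hat\gamma_{rp}=\frac{\tau_r(y,e_p)}{|y^{-1}(r)|},\qquad \hat\omega_{rp}=\frac{\hat\gamma_{rp}}{1-\hat\gamma_{rp}} .
$$

At scale $K$, the pilot batch supplies an estimate $\hat q$ of the function $q(\sigma)=\mathsf n(\lambda(\sigma))$.

- *If $\pi$ and the class sizes are known,* only the naming of the classes is uncertain. Among the $d!$ versions $q'$ of $q$ obtained by renaming classes, choose $\hat q$ to minimize
$$
\sum_{p\in\mathcal P:\,k_p\le K}\ \sum_{r}\hat\gamma_{rp}\,\big\|q'(\tau(y,e_p)-u_r)-u_r\big\|^2. \tag{3}
$$
- *If they are unknown,* take $\hat q=\mathsf n(\hat\lambda)$, where
$$
\hat\lambda_r(\sigma)=\frac1{\eta m}\sum_{p\in\mathcal P}\hat\gamma_{rp}\,\mathbf 1\{\tau(y,e_p)=\sigma+u_r\}. \tag{4}
$$

The score of class $r$ at node $i$ is the following regularized log-likelihood, in which all sums run over $p\in\mathcal M$:

$$
S_{ir}=\sum_{\substack{e_p\ni i\\k_p\le K}}\log\big(\eta+\hat q_r(\tau(y,e_p\setminus\{i\}))\big)+\sum_{\substack{e_p\ni i\\k_p>K}}\log\big(\eta+\mathsf n(\hat\omega_{\cdot p})_r\big)+\sum_p\log(1-\hat\gamma_{rp}). \tag{5}
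$$

> **Algorithm 1 (Cascade refinement).**
>
> **Input:** $R$, $d$, $\tilde c$, $a$, $\delta$, a constant $\eta\in(0,1)$, and a cap $\bar K\in[L,e^L/L]$, by default $e^L/L$.
>
> 1. Form $A=\dfrac{n^2}{\sum_pk_p}\,\mathcal H\big(R\operatorname{diag}(a(k_p)/k_p)R^\top\big)$. Minimize $\|A-X\|_{\mathcal G}$ over $X\in\tilde c^{-2}\sqrt d\,\mathcal G$, to within an additive $1$.
> 2. Choose the $d$ rows of $X$ that, used as centers for all rows, give the least sum of squared distances. Let $y$ label each node by its nearest center.
> 3. Place each interaction in $\mathcal P$ independently with probability $\eta$, and otherwise in $\mathcal M$.
> 4. For $j=0,1,\dots$, while $h_j:=2^{-j}nL^{-1/4}\ge\delta n$: set $K=K_j:=\min\{2^jL^{1/8},\bar K\}$, compute $\hat q$ and the scores (5), and replace all $y_i$ simultaneously by $\arg\max_rS_{ir}$.
>
> **Output:** $\hat z=y$.

Step 1 is a semidefinite program. The algorithm takes time polynomial in $n$ and $m$, counting an evaluation of $\pi$ as one operation. It also works for a fixed, unknown type matrix, which is the setting of Chan and Lubberts.

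**Theorem 2 (Fixed and unknown types).** *Let the types be independent with laws whose average is $\pi$. This includes a fixed $\mathcal T$ with empirical law $\pi$. Under Assumptions 1 and 2, Theorem 1(a) still holds. Suppose further that*

$$
\sum_{|\tau|\le\bar K}|\tau|\min\Big\{\pi(\tau),\sqrt{\pi(\tau)/m}\Big\}=o(\bar k). \tag{6}
$$

*Then Algorithm 1 with rule (4) and a small enough $\eta$, which uses neither $\pi$ nor the class sizes, has $\operatorname{err}(\hat z)<\delta n$ with high probability whenever*

$$
m\ge(1+\epsilon)\sup_{L\le K\le e^L/L}\frac{\log K}{J(\min\{K,\bar K\})}. \tag{7}
$$

Condition (6) says that types below the cap which occur only a few times carry a negligible share of the degree. By Cauchy–Schwarz, it holds if the sizes of the distinct types below the cap sum to $o(m\bar k)$. With the default cap, (7) is the sharp threshold, and this covers Examples 1 and 2. With $\bar K=L$, condition (6) is automatic, so $O(nL/\bar k)$ interactions always suffice without knowledge of $\pi$.

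**Corollary 1 (Perfect clustering).** *In the setting of Theorem 1, if $m\ge(1+\epsilon)m^*(1/n)$, then with high probability the vectors $\tau(\hat z,e_p)$ recover $\mathcal T$ exactly, up to the order of its rows. Now append $n$ independent uniformly random pairs to the sample. Above the threshold, all $m+n$ interactions can be clustered perfectly by type with high probability. If $m\le(1-\epsilon)m^*(1/n)$ and $z$ is uniform, every procedure fails to do so with high probability.*

Near the threshold the appended pairs carry a share $O(1/\log n)$ of the degree. Some such noise is needed for a general converse about interactions, since a law with a single type is trivial to cluster.

## 4 Discussion

The effect of interaction size has two parts. The order of the sample complexity depends only on the mean size. Its constant depends on how information is spread over size scales, because each scale must be unlocked by the information available before it. The converse explains why no estimator can skip a scale. The exact counts of all interactions larger than $K$ impose constraints of total log-cost only $n/K$, up to powers of the degree. This cannot resolve a much larger number of ambiguous nodes.

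We have kept $d$ fixed and the profiles separated by a constant. The theorem of Chan and Lubberts also allows weaker signals, which we do not cover. We do not know the sharp constant when $\pi$ is unknown and (6) fails. It would also be interesting to know whether a cascade survives in their latent position models, where class counts are no longer prescribed.

## Appendix A. Proofs

### A.1 The information function

**Proof of Lemma 1.** We have $\bar g_t(x,x')=-\log\big(1-g_t(x,x')-g_t(1-x,1-x')\big)$. For $x,x'\le1-\tilde c$, the argument of the logarithm is at least $\tilde c$, and $g_t(1-x,1-x')\le C(x-x')^2$. Therefore

$$
0\le g_t(x,x')\le\bar g_t(x,x')\le g_t(x,x')+C(x+x')^2. \tag{8}
$$

With (1), this proves the first claim.

The function $J_{rs}(K,\cdot)$ is concave and nonnegative. For $0<\xi\le1/4$, moving $t$ to $(1-2\xi)t+\xi$ therefore gives

$$
\max_{\xi\le t\le1-\xi}J_{rs}(K,t)\ge(1-2\xi)\sup_{0<t<1}J_{rs}(K,t). \tag{9}
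$$

So it suffices to fix $\xi$ and show that $J_{rs}(K,t)-J_{rs}(K',t)\le o(\bar k/n)$ uniformly on $[\xi,1-\xi]$.

For the rest of this proof, restrict expectations to $K<|\tau|\le K'$ and sums to $K<|\sigma|+1\le K'$. By (8) and (1), the difference equals

$$
\sum_\sigma\lambda_r^t\lambda_s^{1-t}-\mathbb E_\pi\gamma_r^t\gamma_s^{1-t}+O(K'\bar k/n^2).
$$

Put $\gamma_v^+(\sigma)=\gamma_v(\sigma)+K^{-1/2}|\sigma|/n$ and $\rho=\gamma_r^+/\gamma_s^+$. Then $\rho(\tau-u_v)=(1+O(K^{-1/2}))\rho(\tau)$ when $|\tau|>K$. The weighted AM–GM inequality and (1) give

$$
\sum_\sigma\lambda_r^t\lambda_s^{1-t}\le\sum_\sigma\big(t\lambda_r\rho^{t-1}+(1-t)\lambda_s\rho^t\big)\le\big(1+O(K^{-1/2})\big)\,\mathbb E_\pi(\gamma_r^+)^t(\gamma_s^+)^{1-t}.
$$

By subadditivity of fractional powers, $(\gamma_r^+)^t(\gamma_s^+)^{1-t}\le\gamma_r^t\gamma_s^{1-t}+CK^{-\xi/2}|\tau|/n$. The claim follows. ∎

**Proof of Lemma 2.** By (1), up to an error $O\big((K^{-1}+n^{-1})\bar k/n\big)$, the quantity $\bar kM_{rv}/n$ equals

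$$
\frac n{n_v}\left(\sum_{|\sigma|\le K-1}\lambda_r(\sigma)\frac{a(|\sigma|+1)\,\sigma_v}{|\sigma|+1}+\mathbb E_\pi\Big[\gamma_r\frac{a(|\tau|)\,\tau_v}{|\tau|};\,|\tau|>K\Big]\right).
$$

The coefficients of $\lambda_r$ and $\gamma_r$ are bounded and do not depend on $r$. For large $K$ and $n$, Assumption 2 therefore gives

$$
c\bar k/n\le\sum_{|\sigma|\le K-1}|\lambda_r-\lambda_s|+\mathbb E_\pi\big[|\gamma_r-\gamma_s|;\,|\tau|>K\big].
$$

Since $g_{1/2}(x,x')=\frac12(\sqrt x-\sqrt{x'})^2$, Cauchy–Schwarz and (8) bound the right side by $C\sqrt{J_{rs}(K,1/2)\,\bar k/n}$. ∎

### A.2 Three elementary estimates

In this subsection and the next, the types are independent with average law $\pi$, and $D\ge cL$. Call an event *very likely* if it fails with probability $O(e^{-cD^{1/3}})$. Any $O(D)$ such events, with common constants, hold together with high probability.

**(F1)** If $|f(\tau)|\le B|\tau|/n$, then $\sum_pf(\tau_p)$ is very likely within $BD^{2/3}$ of its mean. The same holds for the sums over $\mathcal P$ and over $\mathcal M$. This is Bernstein's inequality, since the summands are bounded by $B$ and have total variance at most $B^2D$. In particular, very likely $\sum_pk_p=(1+o(1))nD$.

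**(F2)** For a fixed set $V$ of nodes, put $\nu=|V|/(\tilde cn)$ and $W_p=|e_p\cap V|$. Then

$$
\mathbb E\Big[\tbinom{W_p}{j}\,\Big|\,\tau_p\Big]\le\tbinom{k_p}{j}\nu^j .
$$

To see this, draw the members of $e_p$ one at a time within each class. Any $j$ specified draws all land in $V$ with probability at most $\nu^j$.

**(F3)** If $1\le h\le n/3$ and $\log(n/h)=O(D)$, then very likely every set of at most $3h$ nodes has total degree $O(hD)$. Indeed, (F2) gives $\mathbb E[e^{\sum_pW_p}\mid\mathcal T]\le\exp\big((e-1)\nu\sum_pk_p\big)$, which is $e^{O(hD)}$ by (F1). There are $e^{O(hD)}$ such sets, so Markov's inequality and a union bound apply.

### A.3 Achievability

**Lemma 3 (Initialization).** *With high probability, the labeling from Step 2 has $\operatorname{err}(y)=O(nD^{-1/2}+1)$.*

**Proof.** Let $\hat M$ be the matrix $M$ computed from the empirical law of the types, and put $P_{ij}=\hat M_{z_iz_j}$. Then $\mathbb E[A\mid\mathcal T]=\mathcal H(P)$. Since $|\hat M_{rv}|\le\tilde c^{-2}$, we have $P\in\tilde c^{-2}\sqrt d\,\mathcal G$. By (F1), $\hat M-M\to0$ in probability, so rows of $P$ from different classes are at distance at least $c\sqrt n$.

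Fix $x,x'\in\{\pm1\}^n$. Before the normalization in Step 1, interaction $p$ contributes to $x^\top Ax'$ the amount

$$
Y_p=\frac{a(k_p)}{k_p}\Big(\sum_{i\in e_p}x_i\sum_{i\in e_p}x_i'-\sum_{i\in e_p}x_ix_i'\Big).
$$

Given $\mathcal T$, each of the three sums is sub-Gaussian about its mean with variance proxy $k_p$, by Hoeffding's (1963) inequality for sampling without replacement. On $[-k_p,k_p]^3$, $Y_p$ is a Lipschitz function of these sums with an absolute constant. Hence $Y_p$ is sub-Gaussian about its mean with proxy $Ck_p$.

A union bound over the $4^n$ choices gives, with high probability,

$$
\max_{x,x'}x^\top(A-\mathcal H(P))x'\le Cn^2D^{-1/2}.
$$

Grothendieck's inequality states that $\|Y\|_{\mathcal G}\le2\max_{x,x'}x^\top Yx'$ for every real matrix $Y$. Thus $\|A-P\|_{\mathcal G}\le C(n^2D^{-1/2}+n)$. Both $X$ and $P$ are feasible in Step 1, so

$$
\|X-P\|_F^2=\langle X-P,X\rangle-\langle X-P,P\rangle\le C\|X-P\|_{\mathcal G}\le C(n^2D^{-1/2}+n).
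$$

Choosing from each class its most accurate row as a center has cost at most $4\|X-P\|_F^2$. So the matrix $\bar X$ of centers assigned in Step 2 has $\|\bar X-P\|_F\le3\|X-P\|_F$. All but $O(nD^{-1/2}+1)$ rows of $\bar X$ are therefore within $c\sqrt n/3$ of the corresponding rows of $P$.

Such rows from different classes have different centers. Every class contains such a row and there are only $d$ centers, so such rows from the same class share a center. ∎

The next three lemmas concern one round, with $h=h_j$ and $K=K_j$. There are $O(L)$ rounds, and in each of them

$$
h\ge1,\qquad\log(n/h)\le L,\qquad K\ge L^{1/8},\qquad Kh/n\le L^{-1/8}. \tag{10}
$$

All $o(\cdot)$ terms are uniform over the rounds. Let $\mathcal Y$ be the set of labelings $y$ whose error set $E_y=\{i:y_i\ne z_i\}$ has at most $h$ elements. Let $S^\circ_{ir}$ be the score (5) computed with $y=z$ and $\hat q=q$.

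**Lemma 4 (Few weak nodes).** *Fix $\beta>0$, and call $i$ weak if $S^\circ_{iz_i}-S^\circ_{is}\le\beta D$ for some $s\ne z_i$. If $\eta$ is small enough, then very likely at most $n\exp(-mJ(K)+3\beta D)$ nodes are weak.*

**Proof.** Fix $r\ne s$. By (9), choose $t\in[\xi,1-\xi]$ with $mJ_{rs}(K,t)\ge mJ(K)-C\xi D$. For a type $\tau$ with $\tau_r\geq1$, let $Q=q(\tau-u_r)$ if $|\tau|\le K$ and $Q=\mathsf n(\omega(\tau))$ otherwise. Put $\rho=(\eta+Q_s)/(\eta+Q_r)$, and put $\rho=1$ if $\tau_r=0$.

Condition on $\mathcal T$ and on the split. For $i\in\mathcal C_r$, the variables $R_{ip}$ are independent, so

$$
\log\mathbb E\,e^{(1-t)(S^\circ_{is}-S^\circ_{ir})}=\sum_{p\in\mathcal M}f(\tau_p),
$$

where

$$
f=t\log(1-\gamma_r)+(1-t)\log(1-\gamma_s)+\log(1+\omega_r\rho^{1-t}).
$$

Here $|f(\tau)|\le C_\eta|\tau|/n$. We also have

$$
Q_r\rho^{1-t}\le(Q_r+\eta)^t(Q_s+\eta)^{1-t}\le Q_r^tQ_s^{1-t}+3\eta^\xi. \tag{11}
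$$

For $|\tau|>K$, multiply (11) by $\sum_v\omega_v$. This gives $f\le-\bar g_t(\gamma_r,\gamma_s)+C\eta^\xi|\tau|/n$.

For $|\tau|\le K$, we have $f\le-t\gamma_r-(1-t)\gamma_s+\gamma_r\rho^{1-t}+o(|\tau|/n)$. Take expectations using (1), and apply (11) multiplied by $\sum_v\lambda_v(\sigma)$.

Together the two ranges give $\mathbb E_\pi f\le-J_{rs}(K,t)+(C\eta^\xi+o(1))\bar k/n$. By (F1), very likely

$$
\sum_{p\in\mathcal M}f(\tau_p)\le-mJ(K)+C\big(\xi+\eta+\eta^\xi+o(1)\big)D.
$$

Choose $\xi$ and then $\eta$ so that the last term is at most $\beta D$. By Chernoff's bound, each node is then weak with conditional probability at most $d\exp(-mJ(K)+2\beta D)$. Markov's inequality completes the proof. ∎

**Lemma 5 (The pilot estimate).** *Write $\Lambda=\sum_v\lambda_v$. Under rule (3), or under rule (4) and condition (6), with high probability*

$$
\max_{y\in\mathcal Y}\sum_{|\sigma|\le K-1}\Lambda(\sigma)\,\|\hat q(\sigma)-q(\sigma)\|=o(\bar k/n) \tag{12}
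$$

*in every round. Here $\hat q$ is the estimate computed from $y$.*

**Proof.** By (F3), only $O(hD)$ interactions meet $E_y$. Those of size at most $K$ have weights $\hat\gamma_{rp}=O(K/n)$. Every interaction that avoids $E_y$ has the same type under $y$ and $z$, and its weights change by a factor $1+O(h/n)$. Replacing $y$ by $z$ therefore changes (3) by $O(KhD/n)=o(D)$. It changes $\hat\lambda$, restricted to $|\sigma|\le K-1$, by $o(\bar k/n)$ in $\ell_1$.

For $y=z$, the expectation of (3) is

$$
\eta m\sum_{|\sigma|\le K-1}\Lambda(\sigma)\big(\|q'(\sigma)-q(\sigma)\|^2+1-\|q(\sigma)\|^2\big).
$$

By (F1), all $d!$ values are within $o(D)$ of their expectations. Since $q$ is a candidate, the minimizer has $\sum\Lambda\|\hat q-q\|^2=o(\bar k/n)$. Cauchy–Schwarz gives (12).

For rule (4), the number $N_\tau$ of pilot interactions of type $\tau$ is a sum of independent indicators with total mean $\eta m\pi(\tau)$. Hence

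$$
\mathbb E\,\big|N_\tau/(\eta m)-\pi(\tau)\big|\le\min\big\{2\pi(\tau),\sqrt{\pi(\tau)/(\eta m)}\big\}.
$$

By (6) and Markov's inequality, with high probability $\sum_{|\sigma|\le\bar K-1}\|\hat\lambda-\lambda\|_1=o(\bar k/n)$ for $y=z$. Finally, $\Lambda\|\hat q-q\|\le2\|\hat\lambda-\lambda\|_1$ at each $\sigma$. ∎

Every round must reuse the main batch if the sharp constant is to be kept. The next lemma permits this because it is uniform in $y$.

**Lemma 6 (Stability).** *Fix $\beta,\eta>0$. With high probability, in every round and for every $y\in\mathcal Y$, at most $h/4$ nodes have $\max_r|S_{ir}-S^\circ_{ir}|\ge\beta D/2$.*

**Proof.** Condition on the split and on a pilot batch satisfying (12). Then $\hat q$ is a deterministic function of $y$. The main interactions remain independent, and the laws of their types sum to at most $m\pi$.

Fix a small constant $\zeta>0$, a labeling $y\in\mathcal Y$, and a set $V\supseteq E_y$ with $|V|\le3h$. Use the notation of (F2). Call $p\in\mathcal M$ *spoiled* in any of the following cases:

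1. $k_p\le K$ and $W_p\ge2$;
2. $k_p\le K$, $e_p\cap V=\{i\}$, and $\|(\hat q-q)(\tau_p-u_{z_i})\|>\zeta$;
3. $k_p>K$ and $W_p\ge\zeta k_p$.

Let $X_p=W_p\mathbf 1\{p\text{ is spoiled}\}$, and fix a constant $\mu>0$. We bound the contribution of each case to $\sum_p(\mathbb Ee^{\mu X_p}-1)$, using (F2) and (10).

- Given $\tau_p$, case 1 contributes at most $\sum_{j\ge2}(e^\mu k_p\nu)^j/j!\le(e^\mu k_p\nu)^2=o(k_ph/n)$. The total is $o(hD)$.
- Case 2 contributes in total at most $3he^\mu m\sum_{|\sigma|\le K-1}\Lambda(\sigma)\mathbf 1\{\|\hat q(\sigma)-q(\sigma)\|>\zeta\}$. This is $o(hD)$ by (12).
- Given $\tau_p$, case 3 contributes at most $2^{k_p}(e^\mu\nu)^{\zeta k_p}$. Since $K\to\infty$ and $\nu\to0$, this is eventually at most $(e^\mu\nu)^2$. The total is $o(hD)$, because $m\le nD$.

Consequently

$$
\mathbb P\Big(\sum_pX_p\ge\zeta hD\Big)\le\exp\big(-\mu\zeta hD+o(hD)\big).
$$

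There are at most $e^{ChD}$ pairs $(y,V)$. Taking $\mu=(C+2)/\zeta$, we find that very likely $\sum_pX_p<\zeta hD$ for all pairs. Assume this, together with (F3) and $\sum_pk_p\le2nD$.

We now compare the scores at nodes $i\in V$. First,

$$
|\hat\gamma_{rp}-\gamma_r(\tau_p)|\le C\big(|e_p\cap E_y|+k_ph/n\big)/n. \tag{13}
$$

Thus $\hat\gamma_{rp}\le1-\tilde c/2$, and the last sum in (5) changes by $O(hD/n)=o(D)$.

Suppose $e_p\ni i$ is not spoiled. If $k_p\le K$, then $y=z$ on $e_p\setminus\{i\}$, so its summand changes by at most $\zeta/\eta$. If $k_p>K$, then (13) and $\sum_v\omega_v\ge k_p/n$ show that its summand changes by at most $C\zeta/\eta$. A spoiled summand changes by at most $\log(2/\eta)$. Summing over $V$ gives

$$
\sum_{i\in V}\max_r|S_{ir}-S^\circ_{ir}|\le\big(C\zeta/\eta+\zeta\log(2/\eta)+o(1)\big)hD<\beta hD/8
$$

when $\zeta$ is small enough.

If more than $h/4$ nodes had a change of at least $\beta D/2$, we could form $V$ from $E_y$ and $\lfloor h/4\rfloor+1$ of those nodes. This would contradict the last display. ∎

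**Proof of Theorems 1(a) and 2.** With the default cap, (7) is the hypothesis of Theorem 1(a). So in every case we may assume (7), and then $D\ge cL$ by Lemma 1.

By Lemma 3, the initial labeling has error at most $h_0$. The update rule does not depend on how the true classes are named, and Lemmas 4–6 hold together for all $d!$ namings. We may therefore name the classes so that initially $|E_y|\le h_0$.

Put $K_j^+=\min\{2^jL^{1/8},e^L/L\}$. Then $K_j=\min\{K_j^+,\bar K\}$, and $h_j\ge n/(K_j^+L)$ in every round. Lemma 2 gives $mJ(K_j)\ge cD$. If $K_j^+\ge L$, then (7) also gives $mJ(K_j)\ge(1+\epsilon)\log K_j^+$. Otherwise $\log K_j^+=o(D)$. In both cases

$$
mJ(K_j)\ge\log K_j^++c\epsilon D/2 .
$$

Take $\beta=c\epsilon/12$. By Lemma 4, the number of weak nodes is at most $ne^{-c\epsilon D/4}/K_j^+\le h_j/4$.

A node is labeled correctly in round $j$ unless it is weak or is one of the at most $h_j/4$ exceptions in Lemma 6. So a round that starts with at most $h_j$ errors ends with at most $h_{j+1}$. When the loop stops, this bound is below $\delta n$. ∎

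### A.4 The converse

We find many pairs of nodes whose labels can be exchanged at little cost if the exact counts in large interactions are ignored. We then show that those counts cannot rule out enough of the exchanges.

An estimator may discard data, so we assume $m=\lfloor(1-\epsilon)m^*(\delta)\rfloor$. Then $D\asymp L$. By (2), there is $K^*\in[L,e^L/L]$ such that $\ell=\log K^*$ satisfies $mJ(K^*)\le(1-\epsilon/2)\ell$. Lemma 2 shows that $\ell\asymp D$.

The interval $[(1-\epsilon/4)\ell,(1-\epsilon/8)\ell]$ contains at least $cD^{1/8}$ disjoint intervals of length $D^{7/8}$. By pigeonhole, we can choose $K$ and $K'=K\exp(D^{7/8})$, with both logarithms in this interval, so that

$$
\mathbb E_\pi\big[|\tau|;\,K<|\tau|\le K'\big]=o(\bar k). \tag{14}
$$

Note that $K'/n\le e^{-cD}$. By Lemma 1 applied to $K\le K^*$, there is a constant $c_1>0$ with

$$
mJ(K)\le\log K-c_1D. \tag{15}
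$$

Call a type or interaction *small*, *medium* or *large* according as its size lies in $[2,K]$, $(K,K']$ or $(K',n]$.

Let $r,s$ attain the minimum in $J(K)$. For $v\in\{r,s\}$ and a type $\tau$ in the support of $\pi$ with $\tau_v\ge1$, put

$$
\varphi_v(\tau)=\begin{cases}\log\dfrac{\lambda_r(\tau-u_v)}{\lambda_s(\tau-u_v)}&\text{if $\tau$ is small},\\[2mm] \log(\omega_r/\omega_s)&\text{if $\tau$ is large}.\end{cases}
$$

Given a constant $B$, call such a type *usable for $v$* if it is not medium and $|\varphi_v(\tau)|\le B$.

For $i\in\mathcal C_v$, let $T_i=\sum_{p:\,e_p\ni i}\varphi_v(\tau_p)$. Given a real number $x$, call $i$ *ambiguous* if all of its interactions are usable for $v$ and

$$
T_i\le x+D^{3/4}\ \text{ if }v=r,\qquad T_i\ge x-D^{3/4}\ \text{ if }v=s.
$$

**Lemma 7 (Ambiguous nodes).** *There are a constant $B$ and a deterministic $x=x_n$ such that the following holds with high probability over $\mathcal T$. For every $F\subseteq[m]$ with $\sum_{p\in F}k_p\le n$ and every $i\in\mathcal C_r\cup\mathcal C_s$,*

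$$
\mathbb P\big(i\text{ is ambiguous and lies in no interaction of }F\mid\mathcal T\big)\ge e^{c_1D/2}/K.
$$

**Proof.** Write $\psi(t)=mJ_{rs}(K,t)=tD_r+(1-t)D_s-\chi(t)$, where

$$
D_v=m\,\mathbb E_\pi[\gamma_v;\,|\tau|\le K]-m\,\mathbb E_\pi[\log(1-\gamma_v);\,|\tau|>K],
$$

$$
\chi(t)=m\sum_{|\sigma|\le K-1}\lambda_r^t\lambda_s^{1-t}+m\,\mathbb E_\pi\big[\log(1+\omega_r^t\omega_s^{1-t});\,|\tau|>K\big].
$$

Let $t$ maximize $\psi$ on $[\xi,1-\xi]$, and put $\alpha_r=t-1$ and $\alpha_s=t$. At an interior maximum $\psi'(t)=0$. If $t=\xi$, concavity and $0\le\psi\le CD$ give $-CD\le\psi'(t)\le0$. The other endpoint is symmetric. In all cases, for both values of $v$,

$$
D_v-\chi(t)+\alpha_v\chi'(t)=\psi(t)-\alpha_v\psi'(t)\le mJ(K)+C\xi D. \tag{16}
$$

Obtain $\chi_B$ from $\chi$ by deleting the medium types and all terms in which $|\log(\lambda_r/\lambda_s)|$ or $|\log(\omega_r/\omega_s)|$ exceeds $B$. Terms with a zero argument vanish identically. For positive $w,w'$ we have $w^tw'^{\,1-t}\le\max(w,w')e^{-\xi|\log(w/w')|}$. Together with (14), this gives, for $B\ge1/\xi$,

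$$
|\chi(t)-\chi_B(t)|+|\chi'(t)-\chi_B'(t)|\le C(1+B)e^{-\xi B}D+o(D). \tag{17}
$$

Set $x=\chi_B'(t)$.

Condition on $\mathcal T$. Let $i\in\mathcal C_v$, and let $U$ be the set of interactions outside $F$ that are usable for $v$. Define a law $\tilde{\mathbb P}$ for row $i$ of $R$ with independent entries. The entries vanish outside $U$, and for $p\in U$ the odds of $R_{ip}=1$ are $\omega_v(\tau_p)e^{\alpha_v\varphi_v(\tau_p)}$. On the support of this law, $d\mathbb P/d\tilde{\mathbb P}=\exp(\Phi-\alpha_vT_i)$, where

$$
\Phi=\sum_p\log\big(1-\gamma_v(\tau_p)\big)+\sum_{p\in U}\log\big(1+\omega_v(\tau_p)e^{\alpha_v\varphi_v(\tau_p)}\big).
$$

For both values of $v$, usable large types satisfy $\omega_ve^{\alpha_v\varphi_v}=\omega_r^t\omega_s^{1-t}$, and usable small types satisfy $\lambda_v(\sigma)e^{\alpha_v\varphi_v(\sigma+u_v)}=\lambda_r^t\lambda_s^{1-t}$. Thus (1) and (F1) give, with high probability over $\mathcal T$,

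$$
\Phi=-D_v+\chi_B(t)+O(D^{2/3}),\qquad\tilde{\mathbb E}T_i=x+O(D^{2/3}),\qquad\widetilde{\operatorname{Var}}\,T_i=O(D).
$$

The implied constants depend on $B$. Each summand here is $O(k_p/n)$, so deleting $F$ costs $O(1)$, uniformly in $F$. Linearizing the small terms in $\gamma_v$ costs $O(KD/n)=o(1)$.

By Chebyshev's inequality, $\tilde{\mathbb P}(|T_i-x|\le D^{3/4})\ge1/2$. The probability in the lemma is therefore at least $\frac12\exp(\Phi-\alpha_vx-D^{3/4})$. Take $\xi$ small and then $B$ large. By (16) and (17), this bound is at least $\exp(-mJ(K)-c_1D/2)$. Now apply (15). ∎

Put $N=\lfloor n/(KD^2)\rfloor$. Then $N\to\infty$ and $\log(n/N)=O(D)$.

**Lemma 8 (Many separate exchanges).** *With high probability there are distinct ambiguous nodes $i_1,\dots,i_N\in\mathcal C_r$ and $j_1,\dots,j_N\in\mathcal C_s$, of total degree $O(ND)$, no two of which share a small interaction.*

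**Proof.** By (F3), with high probability any $2N$ nodes have total degree at most $C_2ND$. Condition on a type matrix satisfying Lemma 7. Let $\mathcal F$ be the family of sets of at most $C_2ND$ small interactions. Each $F\in\mathcal F$ has $\sum_{p\in F}k_p\le C_2NDK\le n$. Since $m\le nD$,

$$
\log|\mathcal F|=O\big(ND\log(en/N)\big)=O(n/K).
$$

Fix $F\in\mathcal F$ and $v\in\{r,s\}$. For $i\in\mathcal C_v$, let $I_i$ indicate the event in Lemma 7. It depends only on row $i$. It is monotone in each $R_{ip}$, in a direction that depends on $p$ but not on $i$. After complementing suitable columns, every $I_i$ is increasing. The columns restricted to $\mathcal C_v$ are still independent uniform permutations of fixed vectors.

Joag-Dev and Proschan (1983) show that such permutations are negatively associated. They also show that this property is preserved by independent unions and by increasing functions of disjoint sets of coordinates. So the $I_i$ are negatively associated, and $\mathbb Ee^{-\sum_iI_i}\le\prod_i\mathbb Ee^{-I_i}$. Lemma 7 now gives

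$$
\mathbb P\Big(\sum_iI_i<N\,\Big|\,\mathcal T\Big)\le\exp\Big(N-\frac{\tilde cn}{2K}e^{c_1D/2}\Big).
$$

By a union bound, with high probability every $F\in\mathcal F$ is avoided by at least $N$ ambiguous nodes of each of the two classes.

Choose the $2N$ nodes one at a time. At each step, let $F$ consist of the small interactions that meet an earlier choice. Then $F\in\mathcal F$, and an unused ambiguous node of the required class avoids it. ∎

**Proof of Theorem 1(b).** Reveal all sizes and the types of all large interactions, and condition on this information, which is independent of $z$. By (F1) we may suppose that $\sum_pk_p\le2nD$. Let $\mathbb P$ now denote the conditional law of $(z,R)$.

Define a second law $\mathbb Q$ in the same way, except that each large column has independent entries $R_{ip}\sim\operatorname{Bernoulli}(\gamma_{z_i}(\tau_p))$. Then $\mathbb P$ is $\mathbb Q$ conditioned on every large column having its prescribed type.

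A binomial variable with integer mean $j$ has mode $j$ and variance at most $j$. By Chebyshev's inequality, it equals $j$ with probability at least $c/\sqrt{j+1}$. So a large column has its prescribed type with probability at least $k_p^{-d}$, and this probability does not depend on $z$. Since $\log k_p\le k_p(\log K')/K'$ for large interactions, we have pointwise

$$
\mathbb P\le\exp\big(CnD^2/K'\big)\,\mathbb Q. \tag{18}
$$

Suppose $(z,R)$ satisfies the conclusion of Lemma 8. For $G\subseteq[N]$, let $z^G\in\mathcal Z$ be obtained by exchanging the labels of $i_l$ and $j_l$ for each $l\in G$. We compute $\mathbb Q(z^G,R)/\mathbb Q(z,R)$ one column at a time.

- A medium interaction contains none of the chosen nodes, so its factor is unchanged.
- A small interaction contains at most one of them. Its factor is proportional to $w(\tau)=\pi(\tau)/\prod_v\binom{n_v}{\tau_v}$, and
$$
\frac{w(\sigma+u_s)}{w(\sigma+u_r)}=\frac{\lambda_s(\sigma)}{\lambda_r(\sigma)}\cdot\frac{1-\sigma_r/n_r}{1-\sigma_s/n_s}=\frac{\lambda_s(\sigma)}{\lambda_r(\sigma)}\,e^{O(K/n)}.
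$$
- In a large column, exchange $l$ multiplies the factor by $(\omega_r/\omega_s)^{R_{j_lp}-R_{i_lp}}$.

The ratio is therefore $\prod_{l\in G}\rho_l$, where

$$
\log\rho_l=T_{j_l}-T_{i_l}+O\big((\deg i_l+\deg j_l)K/n\big).
$$

At least half of the pairs have total degree $O(D)$, and for these $\rho_l\ge\exp(-3D^{3/4})$. Summing over $G$ gives

$$
\sum_{z'\in\mathcal Z}\mathbb Q(z',R)\ \ge\ \mathbb Q(z,R)\prod_{l=1}^N(1+\rho_l)\ \ge\ e^H\,\mathbb Q(z,R),\qquad H=\frac N4\exp(-3D^{3/4}). \tag{19}
$$

Let $\mathcal E$ be the set of pairs $(z,R)$ for which the first expression in (19) is at least the last. By Lemma 8, $\mathcal E$ holds with high probability in the original model.

Now fix an estimator, which we may take to be deterministic. For each $R$, at most $\exp(CnD/K')$ labelings $z$ satisfy $\operatorname{err}(\hat z)\le n/K'$. On $\mathcal E$, each of them has $\mathbb Q$-posterior probability at most $e^{-H}$. By (18),

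$$
\mathbb P\big(\mathcal E,\ \operatorname{err}(\hat z)\le n/K'\big)\le\exp\big(CnD^2/K'-H\big).
$$

Since $K'=K\exp(D^{7/8})$, we have $H\gg nD^2/K'\ge1$, so the right side tends to zero. Finally, $n/K'\ge ne^{-(1-\epsilon/8)L}=\delta^{1-\epsilon/8}n$. ∎

**Proof of Corollary 1.** Above the threshold, Theorem 1(a), applied to the first $m$ interactions with $\delta=1/n$, recovers $z$. This determines the type of every set.

Below the threshold, draw $z'$ from the posterior of $z$, independently of $z$ given the data. The appended pairs are independent of $(z,z')$. Since $z'$ is a randomized estimator, Theorem 1(b) gives $\operatorname{err}(z')\ge n^{\epsilon/8}$ with high probability.

Let $A_v$ be a largest subset of $\mathcal C_v$ on which $z'$ is constant, so that $|A_v|\ge\tilde cn/d$. Suppose that fewer than $n^{\epsilon/8}$ nodes lay outside these $d$ sets. Every class of $z'$ has at least $\tilde cn$ nodes, so $z'$ would take distinct values on the sets $A_v$. This would give $\operatorname{err}(z')<n^{\epsilon/8}$. Hence $|\mathcal C_v\setminus A_v|\ge n^{\epsilon/8}/d$ for some $v$.

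With high probability, one appended pair lies inside $A_v$ and another joins $A_v$ to $\mathcal C_v\setminus A_v$. These two pairs have the same type under $z$ and different types under $z'$. So $z$ and $z'$ induce the same clustering of the interactions with probability $o(1)$.

If a procedure succeeds with probability $\rho$, then by conditional independence and Jensen's inequality it matches both clusterings with probability at least $\rho^2$. Therefore $\rho\to0$. ∎
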